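# Asynchronous two-stage methods with conjugate gradient inner iterations for mildly nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Summary.** Bai, Migallón, Penadés and Szyld proved that asynchronous two-stage multisplitting methods for $Ax=\Phi(x)$, with $A$ a block $H$-matrix and $\Phi$ suitably Lipschitz, converge for any number of compatible stationary inner iterations. We extend this theorem, for Euclidean block norms, to inner iterations that apply any positive number of conjugate gradient steps to the diagonal blocks. For Type-I block $H$-matrices the original hypotheses suffice, if one uses CG on symmetric positive definite blocks or CGNR on arbitrary ones. We also obtain an accelerated rate. For Type-II matrices the original hypotheses do not suffice. We prove convergence when the spectral radius of a block Jacobi majorant is below $(6\chi)^{-1/2}$. Here $\chi$ is an explicit function of the spectra of the inner problems, bounded both by the block size and by $1+\ln\kappa$, with $\kappa$ their condition number. For every prescribed diagonal block with $\kappa\ge8$, a divergent iteration exists with spectral radius below $5\chi^{-1/2}$.

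*Mathematics Subject Classification:* 65H10, 65F10

## 1. Introduction

Let $A\in\mathbb R^{n\times n}$ and $\Phi:\mathbb R^n\to\mathbb R^n$. Our subject is the parallel solution of

$$Ax=\Phi(x). \tag{1}$$

The matrix is partitioned into $m\times m$ blocks $A_{jk}\in\mathbb R^{n_j\times n_k}$, with nonsingular diagonal blocks, and $x_j$ denotes the $j$th block of a vector $x$. In the simplest block method, a processor repeatedly solves

$$A_{jj}z=-\sum_{k\ne j}A_{jk}x_k+\Phi(x)_j \tag{2}$$

and replaces $x_j$ by $z$. A two-stage method approximates $z$ by some inner iterations started from $x_j$. The method is asynchronous if the processors use whatever data are available, without waiting for each other.

Bai, Migallón, Penadés and Szyld [5, Theorem 4.4] proved global convergence of such methods, with overlap and with any number of inner iterations, for block $H$-matrices of Types I and II. Their inner iterations are stationary and come from compatible splittings. Related work on (1), e.g., [2], [4], [10], also rests on splittings. Implementations, on the other hand, often use a Krylov method as the inner solver [7], [18]. The resulting update is nonlinear and has no fixed iteration matrix, so the proofs in [5] do not apply to it.

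The available argument for a general inner solver is the one used for sufficiently many inner iterations; cf. [8], [12]. Let $K$ be the nonnegative $m\times m$ matrix that majorizes the exact block Jacobi map; see (4). If every inner solve reduces its own error by a factor $\epsilon$, the triangle inequality gives convergence for

$$\rho(K)<\frac{1-\epsilon}{1+\epsilon}. \tag{3}$$

For one step on a problem with condition number $\kappa$, the Kantorovich factor $\epsilon=(\kappa-1)/(\kappa+1)$ turns (3) into $\rho(K)<1/\kappa$.

We remove the accuracy requirement for conjugate gradient methods. Throughout, block norms are Euclidean, arithmetic is exact, and the method is applied to one diagonal block at a time. As in [5], delays may be unbounded and processors may share whole blocks.

* For Type I, the hypotheses of [5, Theorem 4.4] give convergence for any positive number of steps of CGNR, or of CG on symmetric positive definite blocks (Theorem 4.2). No restriction on $\kappa$ is needed. Up to logarithms, the guaranteed progress with $q$ steps is proportional to $\min\{1,q^2/\kappa\}$.
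* For Type II, the condition $\rho(K)<(6\chi)^{-1/2}$ suffices, where $\chi$ is the largest value over the blocks of the spectral quantity (6) (Theorem 4.3). For $\kappa=10^6$ this admits $\rho(K)=0.1$, whereas (3) with one step requires $\rho(K)<10^{-6}$.
* The Type-II condition is optimal up to an absolute constant for each individual diagonal block with $\kappa\ge8$ (Theorem 5.1).

We know of no earlier theorem that gives asynchronous convergence on either class for an arbitrary number of Krylov steps.

The proofs bound the distance from a conjugate gradient iterate to an arbitrary vector. They use two classical tools: the connection with Gauss quadrature [13], [15], and Nemirovskii's device of splitting the spectrum at the smallest Ritz value [14]. The closest estimates known to us are those of Hucker, Reiß and Stark [16], [17], who use the second tool to bound statistical errors of conjugate gradients and to compare them with gradient flow. Here we need estimates that can be iterated indefinitely while the right-hand side changes.

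Section 2 collects notation and known facts. The estimates for a single block are proved in Sect. 3, and the convergence theorems in Sect. 4. Divergent iterations are constructed in Sect. 5.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the spectral norm, and $\rho(\cdot)$ for the spectral radius. For a symmetric positive definite (SPD) matrix $G$, we put $\|u\|_G^2=u^{\rm T}Gu$. Inequalities between vectors or matrices are componentwise.

We use the block notation of [5]. Thus $[x]=(\|x_j\|)\in\mathbb R^m$, $[A]=(\|A_{jk}\|)\in\mathbb R^{m\times m}$, and $D(A)$ is the block diagonal part of $A$. The two comparison matrices are given by

$$\langle A\rangle_{jj}=\|A_{jj}^{-1}\|^{-1},\quad \langle A\rangle_{jk}=-\|A_{jk}\|\ \ (j\ne k),\qquad \langle\langle A\rangle\rangle=I-[I-D(A)^{-1}A].$$

The triangle inequality gives $\langle A\rangle[x]\le[Ax]\le[A][x]$. One writes $A\in H_B^{\rm I}$ if $\langle A\rangle$ is a nonsingular $M$-matrix, and $A\in H_B^{\rm II}$ if $\langle\langle A\rangle\rangle$ is. A splitting $A=B-C$ is called

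* $H_B^{\rm I}$-compatible if $\langle A\rangle=\langle B\rangle-[C]$;
* $H_B^{\rm II}$-compatible if $\langle\langle A\rangle\rangle=\langle\langle B\rangle\rangle-[D(B)^{-1}C]$.

For $P\ge O$, the map $\Phi$ is block $P$-bounded if $[\Phi(x)-\Phi(y)]\le P[x-y]$ for all $x,y$. For such a map we set $D=D(A)$ and

$$K=[I-D^{-1}A]+[D^{-1}]P. \tag{4}$$

The next lemma relates $K$ to the hypotheses of [5]; cf. [5, Lemma 2.7].

**Lemma 2.1.** *Let $\Phi$ be block $P$-bounded.*

*(a) If $A\in H_B^{\rm I}$ and $\rho(\langle A\rangle^{-1}P)<1$, then $(\langle A\rangle-P)v>0$ for some $v>0$, and $\rho(K)<1$.*

*(b) $\rho(K)<1$ if and only if $A\in H_B^{\rm II}$ and $\rho(\langle\langle A\rangle\rangle^{-1}[D^{-1}]P)<1$.*

*(c) If $\rho(K)<1$, then (1) has a unique solution $x^\star$.*

*Proof.* A regular splitting is convergent exactly when the matrix being split has a nonnegative inverse [19]. In (a), we may therefore take $v=(\langle A\rangle-P)^{-1}(1,\dots,1)^{\rm T}$. Since $O\le K\le I-[D^{-1}](\langle A\rangle-P)$, we get $Kv<v$.

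In (b), either condition makes $\langle\langle A\rangle\rangle$ a nonsingular $M$-matrix. The same fact then applies to the splitting $I-K=\langle\langle A\rangle\rangle-[D^{-1}]P$.

In (c), the map $x\mapsto x-D^{-1}(Ax-\Phi(x))$ is block $K$-bounded, and hence a contraction in a weighted block maximum norm. □

We next describe the inner solvers; cf. [3]. Consider a nonsingular system $Xz=c$, a starting vector $x$, an SPD matrix $S$ and a number $s\ge0$. The result of $q\ge1$ steps of the *conjugate gradient method* $(S,s)$ is the vector $y$ that minimizes $\|z-y\|_{S^s}$ over

$$x+\operatorname{span}\{Sd,S^2d,\dots,S^qd\},\qquad d=z-x. \tag{5}$$

The usual instances are the following.

| Method | $X$ | $S$ | $s$ |
|---|---|---|---|
| CG | SPD | $X$ | 1 |
| Conjugate residuals (MINRES) | SPD | $X$ | 2 |
| CGNR (LSQR) | nonsingular | $X^{\rm T}X$ | 1 |
| CGNE (Craig's method) | nonsingular | $X^{\rm T}X$ | 0 |

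Scaling $S$ does not change $y$. We always scale it so that its distinct eigenvalues are $1=\lambda_1<\dots<\lambda_g=\kappa$, and we denote the orthogonal projectors onto the eigenspaces by $\Pi_1,\dots,\Pi_g$. With $\lambda_0=0$, define

$$\chi=\chi(S)=\sum_{i=1}^g\Bigl(1-\frac{\lambda_{i-1}}{\lambda_i}\Bigr). \tag{6}$$

Roughly, $\chi$ counts the scales present in the spectrum. Since $1-1/t\le\ln t$, we have $1\le\chi\le\min\{g,\,1+\ln\kappa\}$.

Put $e=z-y$ and, for a polynomial $p$, put $\mathcal I(p)=d^{\rm T}S^{s+1}p(S)d$. If $e\ne0$, then $d$ has nonzero components in more than $q$ eigenspaces. The optimality conditions for (5) and the basic properties of orthogonal polynomials then give the following.

**Lemma 2.2.** [13], [15] *Let $e\ne0$. Then $e=R(S)d$, where*

$$R(\lambda)=\prod_{i=1}^q(1-\lambda/\eta_i),\qquad 1<\eta_1<\dots<\eta_q<\kappa,$$

*and $\mathcal I(Rp)=0$ whenever $\deg p<q$. Moreover, there are weights $\omega_i>0$ such that*

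$$\mathcal I(p)=\sum_{i=1}^q\omega_ip(\eta_i)\qquad\text{whenever }\deg p\le2q-1. \tag{7}$$

We also need a form of Nemirovskii's inequality; cf. [14], [16].

**Lemma 2.3.** *If $e\ne0$, then*

$$\sum_{\lambda_i\ge\eta_1}\|\Pi_ie\|^2\le\sum_{\lambda_i<\eta_1}R(\lambda_i)\bigl(1-R(\lambda_i)\bigr)\|\Pi_id\|^2 .$$

*Proof.* Orthogonality of $R$ to the polynomial $R(\lambda)/(\eta_1-\lambda)$ gives

$$\sum_{\lambda_i>\eta_1}\Bigl(\frac{\lambda_i}{\eta_1}\Bigr)^s\frac{\lambda_i}{\lambda_i-\eta_1}\|\Pi_ie\|^2=\sum_{\lambda_i<\eta_1}\Bigl(\frac{\lambda_i}{\eta_1}\Bigr)^s\frac{\lambda_iR(\lambda_i)^2}{\eta_1-\lambda_i}\|\Pi_id\|^2 .$$

The coefficients on the left are at least 1, and $\Pi_ie=0$ if $\lambda_i=\eta_1$. For $0\le\lambda<\eta_1$ we have $0<R(\lambda)\le1-\lambda/\eta_1$. Hence $\lambda R(\lambda)/(\eta_1-\lambda)\le\lambda/\eta_1\le1-R(\lambda)$, which bounds the right side. □

## 3. Block solvers

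In this section we compare $y$ with an arbitrary vector $w$. Later $w$ will be a block of $x^\star$, while $z$ will solve a block system with an outdated right-hand side.

The first estimate is a conjugate gradient analogue of the integrated evolution variational inequality for gradient flows [1]. Its two coefficients add up to exactly one, which is why the Type-I hypotheses need no strengthening.

**Lemma 3.1.** *Let $s=1$, $e\ne0$ and $\theta=R(1)$. Then $0<\theta\le1-1/\eta_1$, and for every $w$,*

$$\|y-w\|^2\le\theta\|x-w\|^2+(1-\theta)\|z-w\|_S^2. \tag{8}$$

*Proof.* The product formula for $R$ gives

$$0<\theta\le1-1/\eta_i,\qquad i=1,\dots,q. \tag{9}$$

Since $R(1)=\theta$, the function

$$F(\lambda)=\theta-R(\lambda)^2-\frac{(R(\lambda)-\theta)^2}{(1-\theta)(\lambda-1)}$$

is a polynomial of degree at most $2q$.

Use an orthonormal basis of eigenvectors of $S$. Let $\zeta$ and $\delta$ be the coordinates of $z-w$ and $d$ along a basis vector with eigenvalue $\lambda$. This coordinate contributes to the right side of (8) minus the left side the amount

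$$\begin{aligned}&\theta(\zeta-\delta)^2+(1-\theta)\lambda\zeta^2-(\zeta-R(\lambda)\delta)^2\\&\qquad=(1-\theta)(\lambda-1)\zeta^2+2(R(\lambda)-\theta)\zeta\delta+(\theta-R(\lambda)^2)\delta^2 .\end{aligned}$$

For $\lambda>1$, its minimum over $\zeta$ is $F(\lambda)\delta^2$. For $\lambda=1$, it equals $(\theta-\theta^2)\delta^2=F(1)\delta^2$. It is therefore enough to show that $d^{\rm T}F(S)d\ge0$.

From $R(0)=1$ we obtain $F(0)=0$ and

$$F'(0)=-2R'(0)+\bigl(2R'(0)+1-\theta\bigr)=1-\theta .$$

Consequently

$$F(\lambda)=(1-\theta)\lambda R(\lambda)^2+\lambda^2p(\lambda)$$

for a polynomial $p$ of degree at most $2q-1$. By (7) and $R(\eta_i)=0$,

$$d^{\rm T}F(S)d=(1-\theta)\|e\|_S^2+\mathcal I(p)\ge\sum_{i=1}^q\omega_i\frac{F(\eta_i)}{\eta_i^2}.$$

Finally, by (9),

$$F(\eta_i)=\theta\,\frac{(1-\theta)\eta_i-1}{(1-\theta)(\eta_i-1)}\ge0 .\qquad\square$$

For $0<\sigma<1$, define

$$\alpha(\sigma,\kappa,q)=1-\frac{1-\sigma}{2}\min\Bigl\{1,\ \frac1\kappa\max\Bigl\{1,\frac{4(q-1)^2}{\Lambda^2}\Bigr\}\Bigr\},\qquad\Lambda=\ln\frac{8\kappa}{1-\sigma}. \tag{10}$$

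This number lies in $[(1+\sigma)/2,1)$. It is nondecreasing in $\kappa$ and nonincreasing in $q$.

**Proposition 3.2.** *Let $y$ result from $q\ge1$ steps of CGNR, or of CG if $X$ is SPD. Let $0<\sigma<1$ and $t>0$. If*

$$\|x-w\|\le t\qquad\text{and}\qquad\|X^{-1}\|\,\|c-Xw\|\le\sigma t,$$

*then $\|y-w\|\le\alpha(\sigma,\kappa,q)\,t$.*

*Proof.* For CGNR we have $S=\|X^{-1}\|^2X^{\rm T}X$. For CG we have $S=\|X^{-1}\|X$ and $\|u\|_S\le\|Su\|$. In both cases

$$\|z-w\|\le\|z-w\|_S\le\|X^{-1}\|\,\|c-Xw\|\le\sigma t .$$

This settles the case $e=0$. If $e\ne0$, Lemma 3.1 gives

$$\|y-w\|\le\bigl(1-(1-\theta)(1-\sigma^2)\bigr)^{1/2}t\le\Bigl(1-\frac{1-\sigma}{2\eta_1}\Bigr)t .$$

As $\eta_1<\kappa$, the assertion follows unless $2(q-1)\sqrt{\eta_1/\kappa}>\Lambda$.

In that remaining case, let $p$ be the Chebyshev polynomial of degree $q-1$ for $[\eta_1,\kappa]$, normalized by $p(0)=1$. On this interval,

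$$|p|\le2\exp\bigl(-2(q-1)\sqrt{\eta_1/\kappa}\bigr)\le\frac{1-\sigma}{4\kappa}.$$

The minimizing property of $y$, formula (7), and $\mathcal I(1)=\|Sd\|^2$ now give

$$\|e\|^2\le\|e\|_S^2\le\|p(S)d\|_S^2\le\mathcal I(p^2)\le\Bigl(\frac{1-\sigma}{4\kappa}\Bigr)^2\|Sd\|^2\le\Bigl(\frac{1-\sigma}{4}\Bigr)^2\|d\|^2 .$$

Since $\|d\|\le2t$, we conclude that $\|y-w\|\le\sigma t+\|e\|\le(1+\sigma)t/2$. □

Type-II hypotheses control only $\|z-w\|$, which may be much smaller than $\|X^{-1}\|\,\|c-Xw\|$. We handle this by measuring the iterates in a norm adapted to the spectrum. Put

$$\psi_i=6\Bigl(1-\frac{\lambda_{i-1}}{\lambda_i}\Bigr),\qquad\Psi_k=\sum_{i\le k}\psi_i,\qquad|||u|||^2=\max_{1\le k\le g}\frac1{\Psi_k}\sum_{i\le k}\|\Pi_iu\|^2. \tag{11}$$

Since $6\le\Psi_k\le\Psi_g=6\chi$, this defines a norm with

$$|||u|||\le\|u\|\le\sqrt{6\chi}\,|||u|||. \tag{12}$$

Telescoping, together with $2\lambda_i\ge\lambda_i+\lambda_{i-1}$, gives

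$$\sum_{i\le k}\lambda_i\psi_i=6\lambda_k,\qquad\sum_{i\le k}\lambda_i^2\psi_i\ge3\lambda_k^2. \tag{13}$$

**Proposition 3.3.** *Let $y$ result from $q\ge1$ steps of the method $(S,s)$, with $s\ge0$. Let $0<\sigma<1$ and $t>0$. If $|||x-w|||\le t$ and $\|z-w\|\le\sigma t$, then*

$$|||y-w|||^2\le\Bigl(1-\frac{1-\sigma^2}{2\kappa\chi}\Bigr)t^2 .$$

*Proof.* By translation and scaling we may take $w=0$ and $t=1$. If $e=0$, the assertion follows from (12). Let $e\ne0$. Since $\Psi_k\le6\chi$, it suffices to prove for each $k$ that

$$\sum_{i\le k}\|\Pi_iy\|^2\le\Psi_k-\frac{3(1-\sigma^2)}{\kappa}. \tag{14}$$

Set $r_i=R(\lambda_i)$ if $\lambda_i<\eta_1$, and $r_i=0$ otherwise. The function equal to $R$ on $[0,\eta_1]$ and to zero beyond is convex and nonincreasing, with value 1 at the origin. Thus the $r_i$ are nonincreasing, and

$$1-r_i\ge\frac{\lambda_i}{\lambda_k}(1-r_k),\qquad i\le k. \tag{15}$$

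For $\lambda_i<\eta_1$ we have $\Pi_iy=r_i\Pi_ix+(1-r_i)\Pi_iz$, and hence

$$\|\Pi_iy\|^2=r_i\|\Pi_ix\|^2+(1-r_i)\|\Pi_iz\|^2-r_i(1-r_i)\|\Pi_id\|^2. \tag{16}$$

Also, $|||x|||\le1$ and summation by parts imply that

$$\sum_{i\le k}b_i\|\Pi_ix\|^2\le\sum_{i\le k}b_i\psi_i\qquad\text{whenever }b_1\ge\dots\ge b_k\ge0. \tag{17}$$

Suppose first that $\lambda_k<\eta_1$. Using (16) and (17), and then (15) and (13), we find

$$\sum_{i\le k}\|\Pi_iy\|^2\le\Psi_k-\sum_{i\le k}(1-r_i)\psi_i+(1-r_k)\le\Psi_k-5(1-r_k).$$

Since $1-r_k\ge\lambda_k/\eta_1\ge1/\kappa$, this proves (14).

Suppose now that $\lambda_k\ge\eta_1$, so that $r_i=0$ for $i\ge k$. Put

$$W(u)=\sum_ir_i(1-r_i)\|\Pi_iu\|^2,\qquad\zeta=\Bigl(\sum_{\lambda_i\ge\eta_1}\|\Pi_iz\|^2\Bigr)^{1/2}.$$

By Lemma 2.3, and because $W^{1/2}$ is a seminorm and $d=z-x$,

$$\sum_{\lambda_i\ge\eta_1}\|\Pi_iy\|^2\le\bigl(\zeta+W(d)^{1/2}\bigr)^2\le W(d)+3\zeta^2+W(x)+W(z).$$

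Add to this the identities (16). The terms $W(d)$ cancel, and we obtain

$$\|y\|^2\le\sum_{i\le k}\bigl(1-(1-r_i)^2\bigr)\|\Pi_ix\|^2+\sum_{\lambda_i<\eta_1}(1-r_i^2)\|\Pi_iz\|^2+3\zeta^2 .$$

The last two terms total at most $3\sigma^2$. The coefficients in the first sum are nonnegative and nonincreasing. Therefore (17), (15) and (13) yield

$$\|y\|^2\le\Psi_k-\sum_{i\le k}\frac{\lambda_i^2}{\lambda_k^2}\psi_i+3\sigma^2\le\Psi_k-3(1-\sigma^2),$$

which again implies (14). □

## 4. Asynchronous iterations

We adopt the computational model of [5, Sect. 4], allowing the number $L$ of processors to differ from $m$. Processor $\ell$ has an outer splitting $A=B_\ell-C_\ell$, possibly an inner splitting $B_\ell=M_\ell-N_\ell$, and a nonnegative diagonal weighting matrix $E_\ell$. As in [5, Theorem 4.4], we require

$$\sum_{\ell=1}^LE_\ell=I,\qquad\sum_{\ell=1}^L[E_\ell]\le I. \tag{18}$$

The norm of a nonnegative diagonal matrix is its largest entry, so (18) forces each diagonal block of $E_\ell$ to be a multiple of the identity. Let $I_\ell$ be the set of those $j$ for which this multiple is nonzero. The sets $I_\ell$ may overlap.

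At step $i$, the processors in a set $J_i$ compute new vectors. They use the vector that processor $\ell$ held at step $r(\ell,i)$. We assume, for every $\ell$, that

$$0\le r(\ell,i)<i,\qquad\lim_{i\to\infty}r(\ell,i)=\infty,\qquad\ell\in J_i\text{ for infinitely many }i. \tag{19}$$

An *inner iteration* of processor $\ell$ for a system $B_\ell y=c$ is one of the following two operations.

* A *splitting step* replaces $y$ by $M_\ell^{-1}(N_\ell y+c)$.
* A *sweep* is a finite sequence of block updates in which every $j\in I_\ell$ occurs. The update of block $j$ replaces $y_j$ by the exact solution of
$$(B_\ell)_{jj}z=c_j-\sum_{k\ne j}(B_\ell)_{jk}y_k, \tag{20}$$
or by the result of any positive number of conjugate gradient steps for (20), started from $y_j$.

The order of the blocks and the numbers of steps may change arbitrarily from one sweep to the next.

**Algorithm 1 (Asynchronous Two-stage Multisplitting with Conjugate Gradients).** Choose $x^\ell(0)\in\mathbb R^n$, $\ell=1,\dots,L$. For $i=1,2,\dots$ and each $\ell$:

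1. If $\ell\notin J_i$, set $x^\ell(i)=x^\ell(i-1)$.
2. If $\ell\in J_i$, form $x=\sum_{k=1}^LE_kx^k(r(k,i))$. Starting from $y=x$, perform one or more inner iterations for $B_\ell y=C_\ell x+\Phi(x)$, and set $x^\ell(i)=y$.

With splitting steps only, this is Algorithm 3 of [5]. With $B_\ell=D(A)$, $I_\ell=\{\ell\}$ and sweeps only, it is the method (2) with conjugate gradient inner iterations. The synchronous version corresponds to $J_i=\{1,\dots,L\}$ and $r(\ell,i)=i-1$.

Rates are measured in macro-iterations. Put $i_0=0$. Given $i_\nu$, let $i_\nu'\ge1$ be the least index such that $r(\ell,i)\ge i_\nu$ for all $\ell$ and all $i\ge i_\nu'$. Let $i_{\nu+1}$ be the least index such that every processor computes at some step in $[i_\nu',i_{\nu+1}]$. These indices are finite by (19).

The following lemma is the classical argument with nested boxes [6], [11], in the form that we need.

**Lemma 4.1.** *Assume (18) and (19). Let $\|\cdot\|_j$ be norms on $\mathbb R^{n_j}$, let $v>0$, and put*

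$$\Omega(t)=\{x:\ \|x_j-x_j^\star\|_j\le tv_j,\ j=1,\dots,m\}.$$

*Suppose that some $\alpha\in(0,1)$ has the following property. For all $\ell$, all $t>0$ and all $x,y\in\Omega(t)$, every inner iteration for $B_\ell y=C_\ell x+\Phi(x)$ takes $y$ to a vector $y'\in\Omega(t)$ with $\|y_j'-x_j^\star\|_j\le\alpha tv_j$ for $j\in I_\ell$. If all initial vectors lie in $\Omega(t_0)$, with $t_0>0$, then*

$$x^\ell(i)\in\Omega(\alpha^\nu t_0)\qquad\text{for all }\ell\text{ and all }i\ge i_{\nu+1}.$$

*Proof.* Block $j$ of the vector $x$ formed in step 2 is a convex combination of the blocks $x_j^k(r(k,i))$ with $j\in I_k$. Induction on $i$ therefore shows that all iterates lie in $\Omega(t_0)$. This is the case $\nu=0$ of the statement

$$\|x_j^\ell(i)-x_j^\star\|_j\le\alpha^\nu t_0v_j\qquad\text{for all }\ell,\ j\in I_\ell,\ i\ge i_\nu .$$

If the statement holds for $\nu$, every vector $x$ formed at a step $i\ge i_\nu'$ lies in $\Omega(\alpha^\nu t_0)$. For $i\ge i_{\nu+1}$, each $x^\ell(i)$ was computed from such a vector. It thus lies in $\Omega(\alpha^\nu t_0)$ and satisfies the statement for $\nu+1$. □

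Our first theorem has the same hypotheses on $A$, $\Phi$ and the splittings as the Type-I part of [5, Theorem 4.4] in the Euclidean norm.

**Theorem 4.2.** *Let $A\in H_B^{\rm I}$, and let $\Phi$ be block $P$-bounded with $\rho(\langle A\rangle^{-1}P)<1$. Let the outer splittings, and any inner splittings used, be $H_B^{\rm I}$-compatible. Assume (18) and (19). Suppose that each inexact block update uses CGNR, or CG if its matrix is SPD. Then, in Algorithm 1, every $x^\ell(i)$ converges to the unique solution $x^\star$ of (1), for all initial vectors and all positive numbers of inner iterations and conjugate gradient steps.*

*More precisely, let $\Delta_\ell$ be the diagonal part of $\langle B_\ell\rangle$. Choose $v>0$ and $\sigma\in(0,1)$ such that, for all $\ell$,*

$$(\langle A\rangle-P)v\ge(1-\sigma)\Delta_\ell v,\qquad(\langle A\rangle-P)v\ge(1-\sigma)\langle M_\ell\rangle v, \tag{21}$$

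*the second inequality being required only if $M_\ell$ is used. Suppose that every inexact block update takes at least $q$ steps, with a matrix $S$ of condition number at most $\kappa$. If $t_0>0$ and $[x^\ell(0)-x^\star]\le t_0v$ for all $\ell$, then*

$$[x^\ell(i)-x^\star]\le\alpha(\sigma,\kappa,q)^\nu\,t_0v\qquad\text{for }i\ge i_{\nu+1},$$

*with $\alpha(\sigma,\kappa,q)$ given by (10).*

*Proof.* Lemma 2.1 provides $x^\star$, and a vector $v$ for which (21) holds when $\sigma$ is close to 1. We apply Lemma 4.1 with Euclidean norms and $\alpha=\alpha(\sigma,\kappa,q)\ge\sigma$. Let $x,y\in\Omega(t)$ and $c=C_\ell x+\Phi(x)$. Since $B_\ell x^\star=C_\ell x^\star+\Phi(x^\star)$,

$$[c-B_\ell x^\star]\le t([C_\ell]+P)v. \tag{22}$$

For a splitting step, $M_\ell(y'-x^\star)=N_\ell(y-x^\star)+c-B_\ell x^\star$. Compatibility and (21) give

$$\langle M_\ell\rangle[y'-x^\star]\le t([N_\ell]+[C_\ell]+P)v=t\bigl(\langle M_\ell\rangle-\langle A\rangle+P\bigr)v\le\sigma t\langle M_\ell\rangle v .$$

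Because $\langle M_\ell\rangle v\ge(\langle A\rangle-P)v>0$, the matrix $\langle M_\ell\rangle$ is a nonsingular $M$-matrix. Hence $y'\in\Omega(\sigma t)$.

For the update of block $j$, let $X=(B_\ell)_{jj}$ and let $c'$ be the right-hand side of (20). By (22), compatibility and (21),

$$\begin{aligned}\|c'-Xx_j^\star\|&\le t\bigl(([C_\ell]+P+\Delta_\ell-\langle B_\ell\rangle)v\bigr)_j\\&=t\bigl(\Delta_\ell v-(\langle A\rangle-P)v\bigr)_j\le\sigma tv_j\|X^{-1}\|^{-1}.\end{aligned}$$

Proposition 3.2, with $w=x_j^\star$ and radius $tv_j$, shows that the new block is within $\alpha tv_j$ of $x_j^\star$. The same is true of an exact solve. In particular $y$ stays in $\Omega(t)$, so the argument applies to every update in a sweep. This verifies the hypothesis of Lemma 4.1. □

As an illustration, discretize $\Delta u=\varphi(u)$ on the unit square, with Dirichlet data, by the five-point scheme with mesh size $h$. Take the grid lines as blocks, and let $\varphi$ have Lipschitz constant $c_0$. Then $P=h^2c_0I$, and both $A$ and $\langle A\rangle$ have smallest eigenvalue $4-4\cos\pi h$. One CG step per line therefore suffices whenever $h^2c_0<4-4\cos\pi h$. This range cannot be enlarged, because at equality $\varphi(u)=-c_0u$ gives a singular system.

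We now turn to Type II. By Lemma 2.1(b), the hypothesis on $A$ and $\Phi$ in that part of [5, Theorem 4.4] is $\rho(K)<1$.

**Theorem 4.3.** *Let $\Phi$ be block $P$-bounded, and assume (18) and (19). Let the outer splittings, and any inner splittings used, be $H_B^{\rm II}$-compatible, with $D(B_\ell)=D(M_\ell)=D(A)$. For each $j$, fix an SPD matrix $S_j$ such that every inexact update of block $j$ uses a method $(S_j,s)$ with $s\ge0$. Put $\gamma_j=1$ if all updates of block $j$ in sweeps are exact, and $\gamma_j=\sqrt{6\chi(S_j)}$ otherwise. If*

$$\rho(K\Gamma)<1,\qquad\Gamma=\operatorname{Diag}(\gamma_1,\dots,\gamma_m), \tag{23}$$

*then, in Algorithm 1, every $x^\ell(i)$ converges to the unique solution $x^\star$ of (1), for all initial vectors and all positive numbers of inner iterations and conjugate gradient steps.*

*Proof.* Since $\rho(K)\le\rho(K\Gamma)<1$, the solution exists and is unique. Choose $v>0$ and $\sigma\in(0,1)$ with $K\Gamma v\le\sigma v$. Let $\|\cdot\|_j$ be the Euclidean norm if $\gamma_j=1$, and the norm (11) associated with $S_j$ otherwise. By (12),

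$$\|u\|_j\le\|u\|\le\gamma_j\|u\|_j .$$

Let $x,y\in\Omega(t)$ and $c=C_\ell x+\Phi(x)$. Then $[x-x^\star]$ and $[y-x^\star]$ are at most $t\Gamma v$, and

$$[D^{-1}(c-B_\ell x^\star)]\le t\bigl([D^{-1}C_\ell]+[D^{-1}]P\bigr)\Gamma v .$$

Compatibility of the outer splitting says that

$$K=[I-D^{-1}B_\ell]+[D^{-1}C_\ell]+[D^{-1}]P .$$

If $z$ solves (20), then $z-x_j^\star$ is block $j$ of

$$(I-D^{-1}B_\ell)(y-x^\star)+D^{-1}(c-B_\ell x^\star).$$

Therefore $\|z-x_j^\star\|\le t(K\Gamma v)_j\le\sigma tv_j$. By Proposition 3.3, or directly for an exact solve, the new block satisfies $\|y_j'-x_j^\star\|_j\le\alpha tv_j$. Here $\alpha\in[\sigma,1)$ depends only on $\sigma$ and $S_1,\dots,S_m$. As before, this covers a whole sweep.

For a splitting step we have

$$y'-x^\star=(I-D^{-1}M_\ell)(y'-x^\star)+D^{-1}N_\ell(y-x^\star)+D^{-1}(c-B_\ell x^\star),$$

and compatibility gives $[I-D^{-1}M_\ell]+[D^{-1}N_\ell]=[I-D^{-1}B_\ell]$. Let $t'$ be the least number with $y'\in\Omega(t')$. Then $[y'-x^\star]\le\max\{t,t'\}K\Gamma v$, so $t'\le\sigma\max\{t,t'\}$, and hence $t'\le\sigma t$. Lemma 4.1 completes the proof. □

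In particular, (23) holds if

$$\rho(K)<\Bigl(6\max_j\min\{n_j,\ 1+\ln\kappa_j\}\Bigr)^{-1/2},$$

where $\kappa_j$ is the condition number of $S_j$. For blocks of bounded size this threshold is independent of the conditioning.

Both proofs use the Euclidean structure only on blocks to which conjugate gradients are applied. The other blocks may carry any vector norms, with the induced matrix norms. When no sweeps are made, Theorems 4.2 and 4.3 therefore reduce to the two parts of [5, Theorem 4.4] for induced norms.

Fixed SPD preconditioners $W_j$ for CG are covered by a change of variables. With $W=\operatorname{Diag}(W_1,\dots,W_m)$, the hypotheses are then to be checked for $W^{-1/2}AW^{-1/2}$ and the map $x\mapsto W^{-1/2}\Phi(W^{-1/2}x)$.

## 5. Divergent iterations

We show that the factors $\gamma_j$ in (23) have the correct order for each given diagonal block. As in the construction of Chazan and Miranker [9], the schedule reuses old values of both signs, and not in the order in which they were computed. The additional ingredient is that a single conjugate gradient step can create a component on one scale of the spectrum while nearly preserving the components on lower scales.

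**Theorem 5.1.** *Let $X$ be nonsingular, and let $(S,s)$ be a conjugate gradient method for $X$ with $\kappa\ge8$. There is a linear system $Ax=0$, with all diagonal blocks equal to $X$, $P=O$ and*

$$\rho(K)<\min\bigl\{1,\ 5/\sqrt{\chi(S)}\bigr\},$$

*for which Algorithm 1 produces unbounded iterates for some initial vector, schedule and numbers of steps. The iteration uses $B_\ell=D(A)$, sweeps only, no overlap and bounded delays. Each processor always starts from the latest value of its own block.*

*Proof.* Let $h$ be a power of two, and let $\mu_1<\dots<\mu_h$ be eigenvalues of $S$ with $\mu_{k+1}\ge5\mu_k$. They will be chosen at the end. Let $u_1,\dots,u_h$ be corresponding orthonormal eigenvectors.

Given signs $\varepsilon_k=\pm1$, define a *pass* to be the following sequence of $h$ updates of one block. The first is an exact solve, obtained with sufficiently many steps, of a system with solution $z=\varepsilon_1u_1$. For $k=2,\dots,h$, the $k$th is one step for a system with solution $z=\varepsilon_ku_k$. We claim that the result is

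$$\sum_{i=1}^h\varepsilon_ia_iu_i,\qquad\tfrac12\le a_i\le2, \tag{24}$$

where the $a_i$ do not depend on the signs.

One step has the form $y=x+\tau Sd$, with $\tau=d^{\rm T}S^{s+1}d/d^{\rm T}S^{s+2}d$. Suppose that before the $k$th update $x=\sum_{i<k}\varepsilon_ib_iu_i$, with $0\le b_i\le2$. Then

$$\tau\mu_k=\frac{1+\sum_{i<k}b_i^2(\mu_i/\mu_k)^{s+1}}{1+\sum_{i<k}b_i^2(\mu_i/\mu_k)^{s+2}}\in[1,2],$$

because $\sum_{i<k}\mu_i/\mu_k\le1/4$. The update creates the coefficient $b_k=\tau\mu_k$ and multiplies each earlier $b_i$ by $1-\tau\mu_i\in[1-2\mu_i/\mu_k,\,1]$. Thus every coefficient starts in $[1,2]$, and the product of its later factors is at least $1-2\sum_{k>i}5^{i-k}\ge1/2$. This proves (24). Multiplying all the vectors $z$ by a positive number multiplies the result by that number.

Let $H$ be a Hadamard matrix of order $h$, so that $H_{ki}=\pm1$ and $HH^{\rm T}=hI$. With $\beta=1.05$, put

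$$f_k=\sum_iH_{ki}a_iu_i,\qquad Q=\frac\beta h\sum_{k,i}\frac{H_{ki}}{a_i}\,u_ku_i^{\rm T}.$$

Each of the $2h$ vectors $\pm f_k$ is the result of a pass, and

$$Qf_k=\beta u_k,\qquad\|Q\|\le\frac{\beta}{\sqrt h\,\min_ia_i}. \tag{25}$$

Take $L=m=2h+2$ and $I_\ell=\{\ell\}$, and consider the system

$$X\Bigl(x_1-Qx_2-\sum_{j\ge3}x_j\Bigr)=0,\qquad X(x_2-Qx_1)=0,\qquad Xx_j=0\quad(j\ge3).$$

Its matrix $K$ is block triangular, and $\rho(K)=\|Q\|$. Initially let $x_1=x_2=0$, and let the remaining blocks be the $2h$ vectors $\pm u_k$.

The schedule consists of rounds. Each round begins with an exact solve by every processor $j\ge3$, which gives zero. Then processor 1 in odd rounds, and processor 2 in even rounds, performs $2h$ passes.

In round 1, processor 1 can obtain any of the vectors $z=\pm u_k$. It reads the initial value of the appropriate block $j\ge3$, and the current zero values of all other blocks besides its own. It thus produces all the vectors $\pm f_k$.

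Suppose that round $\nu$ has produced all the vectors $\pm\beta^{\nu-1}f_k$. In round $\nu+1$, the other of the two processors reads these values as needed, together with the current zero values of the blocks $j\ge3$. By (25) it can obtain any of the vectors $z=\pm\beta^\nu u_k$, and so it produces all the vectors $\pm\beta^\nu f_k$. The iterates are therefore unbounded. No delay exceeds the length of two rounds, and (19) holds.

It remains to choose the $\mu_k$. If $\chi<25$, take $h=2$, $\mu_1=1$ and $\mu_2=\kappa$. Then $a_1\ge1-2/\kappa\ge3/4$ and $a_2\ge1$, so (25) gives $\|Q\|\le1.4/\sqrt2<1<5/\sqrt\chi$.

If $\chi\ge25$, take $\mu_1=1$ and let $\mu_{k+1}$ be the least eigenvalue that is at least $5\mu_k$, for as long as there is one. Let $h'$ be the number of eigenvalues selected. The intervals $[\mu_k,5\mu_k)$ cover the spectrum, and each contributes at most $1+\ln5$ to (6). Keep the first $h$ selected eigenvalues, where $h$ is the largest power of two not exceeding $h'$. Then $h>h'/2>\chi/5.3$, and by (24) and (25),

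$$\|Q\|\le\frac{2.1}{\sqrt h}<\frac5{\sqrt\chi}\le1 .\qquad\square$$

Thus, among systems whose diagonal blocks all equal $X$, with $\kappa\ge8$, the largest bound on $\rho(K)$ that guarantees convergence for all schedules and all numbers of steps lies between $(6\chi)^{-1/2}$ and $5\chi^{-1/2}$. We have not determined the best constants.

Finally, the pointwise results [5, Theorems 4.2 and 4.3], for monotone matrices and $H$-matrices, do not extend to conjugate gradient inner iterations, even synchronously. Let

$$A=\begin{pmatrix}X&-Y\\-Y&X\end{pmatrix},\qquad X=\begin{pmatrix}1&0\\0&3\end{pmatrix},\qquad Y=\begin{pmatrix}0&4\\0&0\end{pmatrix},\qquad\Phi=0 .$$

The point Jacobi matrix is nonnegative and nilpotent, so $A$ is a nonsingular $M$-matrix. Start both blocks at $u=(-2,1)^{\rm T}$. Each block residual is $-3u$, and the CG step length is $5/7$. Block Jacobi with one inner CG step therefore multiplies the iterate by $-8/7$ at every outer iteration. The same matrix belongs to $H_B^{\rm I}$ for the partition into $1\times1$ blocks. Hence Theorem 4.2 would be false if CG were allowed to act on several blocks of the partition at once.
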